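# Polynomial-Size (1+ε)-Formulations for Metric UFL with Quadratic and Power-Like Transportation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how tight a small relaxation of the UFL (Uncapacitated Facility Location) problem can be when transportation costs are separable and convex. Suppose that the cost coefficients are a fixed power of the distances in an arbitrary metric. Suppose also that each customer's cost function has its elasticity in a fixed interval $[r_1,r_2]$ with $r_1>1$, as in the quadratic case. For every fixed $\varepsilon>0$, we give one polynomial-size linear system that approximates the convex hull, in the opening and customer-cost variables, within a factor $1+\varepsilon$ for all nonnegative objectives at once. In contrast, if the marginal cost at zero flow is positive, or if quadratic costs are not metric, then some fixed $\varepsilon$ requires weakly exponential size. No complexity assumption is used.

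Keyword(s): facility location, mixed integer nonlinear programming, extended formulation

## Introduction

For a set $M$ of $m$ facilities and a set $N$ of $n$ customers, the problem that we study is

$$
\mathrm{P}:\qquad
\begin{array}{ll}
\min & c^Ty+\sum_{j\in N}w_j\phi_j\\
\text{subject to:}& \sum_{i\in M}q_{ij}\,\zeta_j(x_{ij})\le\phi_j\ ,\quad\text{for } j\in N,\\
& \mathbf 0\le x_{\cdot j}\le y,\quad \mathbf e^Tx_{\cdot j}=1\ ,\quad\text{for } j\in N,\\
& y\in\{0,1\}^M ,
\end{array}
$$

where $c,w\ge0$, $q>0$, and the $\zeta_j$ are convex. Günlük, Lee and Weismantel [12] introduced this model, with emphasis on $\zeta_j(x)=x^2$. They tightened its weak continuous relaxation by bounding the $\phi_j$ for each possible number of open facilities.

The quadratic model became a standard example for the perspective reformulation [10, 13], and later for decomposition and projection methods [8, 9]. Those relaxations treat one customer at a time, and this cannot close the gap. For example, take three facilities of cost 3 and three unit-weight customers, each at distance 1 from its own pair of facilities and at distance 3 from the other facility. The optimum is 8, but $y=\frac12\mathbf e$, $\phi=\frac78\mathbf e$ lies in every single-customer hull and has value $57/8$. Exact hulls for quadratics with indicators are known [20], but they involve a polytope that need not have a small description.

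We show that on metric instances, all but an arbitrarily small fixed part of the gap can be closed at polynomial size. Let $q_{ij}=d(i,j)^z$ for a metric $d$ and a fixed $z>0$.

(i) If the elasticities $x\zeta_j'(x)/\zeta_j(x)$ lie in a fixed interval $[r_1,r_2]$ with $r_1>1$, then for each fixed $\varepsilon$ there is a linear relaxation of size $(m+n)^{O(1)}$ with gap at most $1+\varepsilon$. It does not depend on $c$ or $w$ (Theorem 2.10).

(ii) For a common cost function $\zeta$ with $\zeta'(0)>0$, some fixed $\varepsilon$ requires size $2^{(m+n)^{\Omega(1)}}$. The same holds for quadratic costs without the metric assumption (Theorem 3.2).

For a nondecreasing analytic $\zeta$, this is a dichotomy (Corollary 3.3). The exponent in (i) is $2^{\mathrm{poly}(1/\varepsilon)}$, so the result concerns the power of formulations and is not a practical method.

To our knowledge, (i) was not known even for quadratic costs in the plane. For linear costs, the approximation threshold and the gap of the standard relaxation are both $1.463\ldots$ [11, 14]. Approximation schemes are known for linear costs in doubling metrics [6], and for the related fuzzy $K$-means problem with a fixed number of centers [5]. Those are algorithms for a given objective. Our statement is of the kind that Bienstock [3] proved for knapsack sets.

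We localize the counting idea of [12]. For every metric ball, we disaggregate according to the number of open facilities in it and a rounded record of the distances from it to the open facilities. We then apply a constant number of Sherali–Adams rounds [18]. The rounding uses a random tree of balls, and the main difficulty is to keep errors from accumulating over its unbounded depth.

We borrow several ideas: conditioning on a few samples [2, 7], sampling local distributions along a tree [4], random partitions governed by local volume growth [16], packing at many scales [17], enumerating rounded distance profiles [1], and greedy clustering [19]. The lower bounds are reductions from [15].

Section 1 fixes the setting. Section 2 constructs and rounds the relaxation. Section 3 proves the lower bounds, and Section 4 adds a bound on the number of facilities.

## 1 The metric UFL problem

Let $d$ be a metric on the disjoint union $X:=M\cup N$, and let $q_{ij}=d(i,j)^z$. We write $B(v,R)$ for a closed ball and $y(U)$ for $\sum_{i\in U\cap M}y_i$.

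Cost functions are convex, nondecreasing and continuously differentiable on $[0,1]$, and are normalized by $\zeta(0)=0$, $\zeta(1)=1$. Fix $1<r_1\le r_2$. We call $\zeta$ *power-like* if

$$r_1\zeta(x)\le x\zeta'(x)\le r_2\zeta(x)\quad\text{for }0\le x\le1. \tag{1}$$

Every convex combination of powers with exponents in $[r_1,r_2]$ qualifies.

### 1.1 Approximate formulations

For nonempty $S\subseteq M$, let $\mathrm{cost}_j(S)$ be the least cost of serving $j$ from $S$. Define

$$\mathcal H:=\operatorname{conv}\{(\mathbf 1_S,\phi):\ \emptyset\ne S\subseteq M,\ \phi_j\ge \mathrm{cost}_j(S)\text{ for }j\in N\}.$$

A *$(1+\varepsilon)$-formulation* is a linear system whose projection $Q$ on $(y,\phi)$ has two properties:

- $\mathcal H\subseteq Q$;
- for each $(y,\phi)\in Q$, some point of $\mathcal H$ is componentwise at most $(1+\varepsilon)(y,\phi)$.

Its gap is then at most $1+\varepsilon$ for all $c,w\ge0$. Its *size* is its number of variables and constraints.

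### 1.2 The distribution problem

Fix a power-like $\zeta$, and put $a:=1/(r_1-1)$ and $b:=1/(r_2-1)$. For $\lambda\ge0$ and $R>0$, let

$$\kappa_\lambda(R):=\max\{x\in[0,1]:R^z\zeta(x)\le\lambda x\},\qquad h_\lambda(R):=\max_{0\le x\le1}\big(\lambda x-R^z\zeta(x)\big).$$

Then $\kappa_\lambda(R)$ is a continuous nondecreasing function of $\lambda/R^z$, and it equals 1 when $R^z\le\lambda$. The elasticity of $\zeta(x)/x$ lies in $[r_1-1,r_2-1]$, so for $T\ge1$,

$$\kappa_{T\lambda}(R)\le T^a\kappa_\lambda(R),\qquad\text{and}\qquad \kappa_\lambda(R)\le T^{-b}\kappa_{T\lambda}(R)\ \text{ if }T\lambda\le R^z. \tag{2}$$

Let $x_\lambda(R)$ be the largest maximizer defining $h_\lambda(R)$. It is nondecreasing in $\lambda$ and at most $\kappa_\lambda(R)$. In particular, $0\le h_\lambda\le\lambda\kappa_\lambda$. As a function of $R^z$, $h_\lambda$ is convex with subgradient $-\zeta(x_\lambda)$. Hence

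$$h_\lambda(R)=\int_R^\infty\omega_\lambda,\qquad\text{where }\ \omega_\lambda(R):=zR^{z-1}\zeta(x_\lambda(R)).$$

For a bounded function $\pi\ge0$ on $(0,\infty)$, put $L_\lambda(\pi):=\lambda-\int_0^\infty\pi\,\omega_\lambda$.

A *staircase* is a right-continuous step function $\pi$ that starts at zero and has finitely many positive jumps $\alpha_s$ at $R_1<R_2<\cdots$, with $\alpha_1\ge1$. Write $R_\pi:=R_1$ and

$$\Phi(\pi):=\min\Big\{\sum_s\alpha_sR_s^z\zeta(x_s):\ \sum_s\alpha_sx_s=1,\ 0\le x_s\le1\Big\}.$$

We write $\Phi_j$ when $\zeta=\zeta_j$. Thus $\mathrm{cost}_j(S)$ is the value of $\Phi_j$ at the staircase $R\mapsto|S\cap B(j,R)|$. For quadratic costs, $\Phi(\pi)=1/\sum_s\alpha_sR_s^{-z}$, as in [12, Corollary 2.1].

**Lemma 1.1.** *(a) If $\pi\ge1$ on $[R_1,\infty)$, then $L_\lambda(\pi)$ is nonincreasing for $\lambda\ge R_1^z\zeta'(1)$.*

*(b) For a staircase, $\Phi(\pi)=\max_{\lambda\ge0}L_\lambda(\pi)$, and some maximizer is at most $r_2\Phi(\pi)$.*

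*Proof.* We have

$$L_\lambda(\pi)=\big(\lambda-h_\lambda(R_1)\big)-\int\big(\pi-\mathbf 1_{[R_1,\infty)}\big)\omega_\lambda .$$

In the stated range the first term equals $R_1^z$, and $\omega_\lambda$ is nondecreasing in $\lambda$. This gives (a).

For a staircase, $L_\lambda(\pi)=\lambda-\sum_s\alpha_sh_\lambda(R_s)$ is the Lagrangian dual function, so the formula in (b) follows from the KKT conditions. By (a), we can choose a maximizer $\lambda\le R_1^z\zeta'(1)$. Then an optimal $x$ has $\lambda\le R_s^z\zeta'(x_s)$ for all $s$. Multiplying by $\alpha_sx_s$, summing, and using (1) gives $\lambda\le r_2\Phi(\pi)$. □

The duality formula itself needs neither (1) nor a metric, and it answers a question in [12, Section 4]. The least cost of serving one customer with $k$ facilities is $\max_\lambda(\lambda-\sum_{i\le k}h_\lambda(q_{ij}^{1/z}))$, with the $q_{ij}$ sorted increasingly. Each expression under the maximum is discrete convex in $k$, and so is the maximum.

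## 2 The ball-count relaxation

Throughout this section, all $\zeta_j$ are power-like. We use constants $\delta\in(0,\frac14]$ and $t\ge4$, chosen below, and the integer

$$W:=\Big\lceil \Big(r_2\big(r_2(2m)^{r_2}/\delta\big)^{r_2-1}\Big)^{1/z}\Big\rceil .$$

For an integer $u\ge0$, let $\langle u\rangle$ be the least of $0,1,1+\delta,(1+\delta)^2,\dots$ that is at least $u$. So $u\le\langle u\rangle\le(1+\delta)u$.

### 2.1 Counts and profiles

Let $\mathcal B$ be the family of all balls, viewed as subsets of $X$. It has at most $|X|^2$ members, including $X$ and the singletons. Suppose that $C\in\mathcal B$ contains a customer. For $i\in M$, let $d_C(i)$ be $\max_{v\in C}d(v,i)$ rounded down to an integer power of $1+\delta$. Put

$$M(C,R):=\{i\in M:d_C(i)\le R\}.$$

These sets grow when $C$ shrinks.

We use two kinds of *statistics* of a nonempty set $S\subseteq M$.

- The *count* $\nu_U:=|S\cap U|$, where $U$ is a ball or a set $M(C,R)$. Its range is $\{0,\dots,|U\cap M|\}$.
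- The *profile* $\pi_C$ of a ball $C$ that contains a customer. With $R_1:=\min_{i\in S}d_C(i)$, we set $\pi_C(R):=\langle\nu_{M(C,R)}\rangle$ for $R<WR_1$, and $\pi_C(R):=\langle m\rangle$ otherwise.

The range of $\pi_C$ consists of all staircases of this shape, whether or not they come from a set $S$. That is, the values have the form $\langle u\rangle$, the first jump $R_\pi$ is some $d_C(i)$, the jumps before $WR_\pi$ are at powers of $1+\delta$, and the value is $\langle m\rangle$ from $WR_\pi$ on. We abbreviate $\nu_i:=\nu_{\{i\}}$ and $\pi_j:=\pi_{\{j\}}$.

The relaxation $\mathrm{P}_{\mathrm{Ball}}$ has variables describing a joint distribution for every set of at most $t$ statistics. These distributions must agree on common marginals. We denote them by $\tilde{\mathbb P}$ and their expectations by $\tilde{\mathbb E}$. There are three further groups of linear constraints.

First, for each count $\nu_U$ and each event $\mathcal E$ prescribing the values of at most $t-1$ statistics,

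$$\tilde{\mathbb E}[\nu_U\mathbf 1_{\mathcal E}]=\sum_{i\in U\cap M}\tilde{\mathbb E}[\nu_i\mathbf 1_{\mathcal E}]. \tag{3}$$

Second, profiles must agree with counts:

$$\tilde{\mathbb P}(\pi_C=\pi,\ \nu_{M(C,R)}=u)=0\quad\text{if }\ \begin{cases}R<WR_\pi\text{ and }\pi(R)\neq\langle u\rangle,\text{ or}\\ R\ge WR_\pi\text{ and }u=0.\end{cases} \tag{4}$$

Third,

$$y_i=\tilde{\mathbb E}\,\nu_i\quad(i\in M),\qquad \phi_j\ge\tilde{\mathbb E}\,\Phi_j(\pi_j)\quad(j\in N). \tag{5}$$

**Lemma 2.1.** *$\mathrm{P}_{\mathrm{Ball}}$ has size $(m+n)^{O(1)}$, and its projection contains $\mathcal H$.*

*Proof.* Each ball gives at most $m+1$ sets $M(C,R)$, so there are polynomially many statistics. A profile is determined by its first jump and a nondecreasing sequence of $O(\delta^{-1}\log W)$ terms, taken from $O(\delta^{-1}\log 2m)$ values. There are $(2mW)^{O(1/\delta)}$ such sequences. This proves the size bound.

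The point masses at the statistics of a set $S$ satisfy (3) and (4). Also $\pi_j(R)\ge|S\cap B(j,R)|$ for all $R$, so $\Phi_j(\pi_j)\le\mathrm{cost}_j(S)$ by Lemma 1.1. □

For a profile $\pi$, let $\pi^\circ$ equal $\pi$ below $WR_\pi$ and equal 1 from there on.

**Lemma 2.2.** *For all $\lambda\ge0$, we have $L_\lambda(\pi^\circ)\le(1+\delta)\Phi(\pi)$. Moreover, $\Phi(\pi)>0$.*

*Proof.* By Lemma 1.1(a), we may assume $\lambda\le r_2R_\pi^z$. By (2) and the choice of $W$,

$$L_\lambda(\pi^\circ)-L_\lambda(\pi)\le2m\,h_\lambda(WR_\pi)\le2m\,r_2R_\pi^z(r_2/W^z)^b\le\delta R_\pi^z(2m)^{1-r_2}.$$

Condition (1) implies $\zeta(x)\ge x^{r_2}$, and the jumps of $\pi$ sum to at most $2m$. Jensen's inequality therefore gives $\Phi(\pi)\ge R_\pi^z(2m)^{1-r_2}$. □

For the rest of the section, fix a feasible solution of $\mathrm{P}_{\mathrm{Ball}}$. If $U\subseteq U'$, then applying (3) to the events $\{\nu_U=u,\nu_{U'}=u'\}$ shows that $\nu_U\le\nu_{U'}$ almost surely. By (4), we also have almost surely

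$$\pi_C^\circ(R)\le\langle\nu_{M(C,R)}\rangle\le(1+\delta)\,\nu_{M(C,R)}. \tag{6}$$

The next bound telescopes along a chain of balls of any length.

**Lemma 2.3.** *If $D\subseteq C$ are balls containing a customer, then*

$$\tilde{\mathbb E}\big(\pi_D^\circ(R)-\pi_C^\circ(R)\big)^+\le\tilde{\mathbb E}\langle\nu_{M(D,R)}\rangle-\tilde{\mathbb E}\langle\nu_{M(C,R)}\rangle .$$

*Proof.* We have $\nu_{M(C,R')}\le\nu_{M(D,R')}$ for every $R'$. Taking $R'=R_{\pi_C}$ and using (4) shows that $R_{\pi_D}\le R_{\pi_C}$ almost surely.

We check the inequality pointwise in the joint distribution of its four statistics. If $R<WR_{\pi_D}$, both profiles equal their rounded counts, and equality holds. Otherwise $\pi_D^\circ(R)=1\le\langle\nu_{M(D,R)}\rangle$. The left side is then zero unless $\pi_C^\circ(R)=0$, and in that case $\nu_{M(C,R)}=0$. □

### 2.2 Nested balls

The relaxation records the counts of balls, but not of their intersections or differences. We therefore need a hierarchy in which every member is a ball. Put $p:=za+1$.

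**Lemma 2.4.** *There is a constant $\Lambda=\Lambda(\delta,p)\ge1$ and a random laminar family $\mathcal F\subseteq\mathcal B$, containing $X$ and all singletons, with the following property. Suppose that $j\in X$ and $R>0$ satisfy*

$$y(B(j,TR))<\delta^{-1}T^p\,y(B(j,R))\quad\text{for all }T\ge1. \tag{7}$$

*Then, with probability at least $1-\delta$, both of the following hold:*

*(a) some member of $\mathcal F$ contains $B(j,R)$ and is contained in $B(j,\Lambda R)$;*

*(b) every member that meets $B(j,R)$ without containing it has diameter at most $\delta R/2$.*

*Proof.* Let $A:=40/\delta$, and define $\eta$ by $\eta(1+\ln(16/\delta))=\delta/4$. Take a Poisson process of pairs $(v,\rho)$, with $y_v>0$ and $\rho>0$, of intensity

$$\eta\,\frac{y_v}{y(B(v,A\rho))}\,\frac{d\rho}{\rho}.$$

A pair *cuts* a set if $B(v,\rho)$ meets the set without containing it. Discard every pair whose ball is cut by a pair of larger radius. The balls of the remaining pairs, together with $X$ and the singletons, almost surely form a laminar family $\mathcal F$.

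We claim that, for any ball $B(x,R)$, the pairs with $\rho\ge\delta R/4$ that cut it have total intensity at most $\delta/4$. Such a pair has $|d(v,x)-\rho|\le R$.

- If $\rho\le4R$, then $v\in B(x,5R)\subseteq B(v,A\rho)$. These pairs contribute at most $\eta\ln(16/\delta)$.
- If $2^sR\le\rho\le2^{s+1}R$ with $s\ge2$, then $v\in B(x,2^{s+2}R)\subseteq B(v,A\rho)$. For each $v$, the radius is confined to an interval of length $2R$. These pairs contribute at most $\eta2^{1-s}$.

Summing proves the claim. Hence (b) fails with probability at most $\delta/4$. Also, a pair inserted at any given position is discarded with probability at most $\delta/4$.

Let $R_s:=(8A)^sR$, and let $J$ be a positive integer. Call $(v,\rho)$ *useful* if $v\in B(j,R_s)$ and $2R_s\le\rho\le4R_s$ for some $0\le s<J$. In that case

$$B(j,R)\subseteq B(v,\rho)\subseteq B(v,A\rho)\subseteq B(j,R_{s+1}).$$

By the arithmetic–geometric mean inequality and (7), the useful pairs have total intensity

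$$I\ \ge\ \eta\ln2\sum_{s<J}\frac{y(B(j,R_s))}{y(B(j,R_{s+1}))}\ \ge\ (\eta\ln 2)\,J\,\delta\,(8A)^{-p}.$$

Choose $J$ so that the right side is at least $16/\delta$, and let $\Lambda:=(8A)^J$.

By Chebyshev's inequality, there are fewer than $I/2$ useful pairs with probability at most $\delta/4$. By the Mecke formula for Poisson processes, the expected number of discarded useful pairs is at most $\delta I/4$. So at least $I/2$ are discarded with probability at most $\delta/2$. Outside these two events a useful pair survives, and (a) holds. □

### 2.3 Sampling down the tree

Set $g:=\lceil9\Lambda^{2p}/\delta^2\rceil$ and $t:=4g+6$. Draw $\mathcal F$ and view it as a tree. The children of a nonsingleton member partition it. The *state* of $C\in\mathcal F$ is $\sigma_C:=(\nu_C,\pi_C)$, with the profile omitted if $C$ has no customer.

We first define a *local experiment* at $C$, which imitates drawing open facilities of $C$ uniformly with replacement. Let $\mathcal E$ prescribe the values of some statistics, including $\nu_C=u>0$. For $i_1,\dots,i_s\in C\cap M$, put

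$$\tilde{\mathbb P}(\mathcal E,\ I_1=i_1,\dots,I_s=i_s):=u^{-s}\,\tilde{\mathbb P}(\mathcal E,\ \nu_{i_1}=\dots=\nu_{i_s}=1).$$

This is symmetric in the draws. By (3), summing over $i_s$ gives the formula for $s-1$ draws. Because marginals agree, we may also reveal statistics chosen according to the draws. Given everything revealed so far, the next draw equals $i$ with probability $\tilde{\mathbb E}[\nu_i\mid\cdot\,]/u$.

Let $\tau_C$ consist of $\sigma_C$, the draws $I_1,\dots,I_g$, and the states of the children that contain these draws. If $\nu_C=0$, let $\tau_C:=\sigma_C$. No calculation below involves more than $t$ statistics.

The *rounding procedure*, whose law we denote by $\mathbb P$, starts by drawing $\sigma_X$ from $\tilde{\mathbb P}$. At a nonsingleton $C$ with known state, it does the following.

1. Draw $\tau_C$ from its law given $\sigma_C$ in the local experiment.
2. Draw the states of the children independently, each from its law given $\tau_C$.
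3. Continue independently in each child, retaining only that child's state.

The output is $S:=\{i:\nu_i=1\}$, read from the leaves. It may be empty.

By induction from the root, $(\tau_C,\sigma_D)$ has the same law under $\mathbb P$ and $\tilde{\mathbb P}$ for each child $D$ of $C$. In particular, whatever $\mathcal F$ is, $\mathbb P(i\in S)=y_i$ and each $\pi_j$ has its prescribed law.

In the next two lemmata, $\mathcal F$ is fixed. The first shows that the procedure nearly delivers the count in each state, regardless of the depth of the tree.

**Lemma 2.5.** *Given $\sigma_C$, the variable $|S\cap C|$ has mean $\nu_C$ and variance at most $\nu_C^2/g$. For every union $G$ of children of $C$,*

$$\mathbb E\big[\operatorname{Var}(|S\cap G|\mid\tau_C)\ \big|\ \sigma_C\big]\le\nu_C^2/g. \tag{8}$$

*Proof.* We use induction from the leaves. Singletons and the case $u:=\nu_C=0$ are immediate.

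By (3), $\sum_D\tilde{\mathbb E}[\nu_D\mid\tau_C]=u$, where $D$ runs over the children. By induction, $\mathbb E[|S\cap C|\mid\tau_C]=u$. So the variance bound for $C$ follows from (8) with $G=C$.

Given $\tau_C$, the variables $|S\cap D|$ are independent, and $\nu_D$ is determined if $D$ contains a draw. Induction and the law of total variance give

$$\operatorname{Var}(|S\cap D|\mid\tau_C)\le\tilde{\mathbb E}\big[\nu_D^2\big(\mathbf 1_{\{D\text{ contains no draw}\}}+1/g\big)\ \big|\ \tau_C\big].$$

Given $\sigma_C$ and $\nu_D$, the probability that $D$ contains no draw is $(1-s)^g$, where $s:=\nu_D/u\in[0,1]$. This follows by applying (3) to each draw. Since $gs(1-s)^{g-1}\le1$,

$$\nu_D^2\big((1-s)^g+1/g\big)=u\nu_D\big(s(1-s)^g+s/g\big)\le u\nu_D/g .$$

Taking expectations and summing over $D\subseteq G$ gives (8). □

**Lemma 2.6.** *Let $D$ be a child of $C$ that contains a customer. Let $G$ be a union of children of $C$ with $M(D,R)\subseteq G$. Then*

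$$\mathbb E\Big(\frac{\pi_D^\circ(R)}{1+\delta}-|S\cap G|\Big)^+\le\frac{3\,y(C)}{\sqrt g}.$$

*Proof.* Condition on $\sigma_C$, and put $u:=\nu_C$. If $u=0$, then $\pi_D^\circ(R)=0$ by (6). Otherwise make $2g$ draws in the local experiment, and set

$$Z:=\frac ug\sum_{s=1}^g\mathbf 1_{\{I_s\in G\}},\qquad Z':=\frac ug\sum_{s=1}^g\mathbf 1_{\{I_{g+s}\in G\}}.$$

Exchanging $I_s$ with $I_{g+s}$ preserves the law of the draws. So the $g$ differences of corresponding indicators are orthogonal, and $\tilde{\mathbb E}|Z-Z'|\le u/\sqrt g$.

By (3), (6) and Lemma 2.5,

$$\tilde{\mathbb E}[Z'\mid\tau_C,\sigma_D]\ge\frac{\pi_D^\circ(R)}{1+\delta},\qquad \bar Z:=\tilde{\mathbb E}[Z'\mid\tau_C]=\mathbb E\big[|S\cap G|\mid\tau_C\big].$$

As $Z$ is a function of $\tau_C$, Jensen's inequality bounds the means of both $(\pi_D^\circ(R)/(1+\delta)-Z)^+$ and $|Z-\bar Z|$ by $u/\sqrt g$. These two variables depend only on $(\tau_C,\sigma_D)$, so the bounds also hold under $\mathbb P$. By (8), $\mathbb E\big|\bar Z-|S\cap G|\big|\le u/\sqrt g$. Add the three bounds and use $\mathbb E\,\nu_C=y(C)$. □

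We can now compare a customer's sampled profile with the facilities actually opened. For a fixed customer $j$, write

$$Y(R):=y(B(j,R)),\qquad \Delta(R):=Y((1+2\delta)R)-Y((1-\delta)R),\qquad Y^*(R):=\sup_{T\ge1}T^{-p}\,Y(2TR).$$

**Theorem 2.7.** *For every customer $j$ and every $R>0$,*

$$\mathbb E\big(\pi_j^\circ(R)-|S\cap B(j,R)|\big)^+\le2\Delta(R)+5\delta\,Y^*(R).$$

*Proof.* By (6), $\mathbb E[\pi_j^\circ(R)\mid\mathcal F]\le2Y(2R)$. This settles the case $Y(2R)\le\delta Y^*(R)$. Otherwise (7) holds at radius $2R$. The families for which the conclusion of Lemma 2.4 fails then contribute at most $2\delta Y^*(R)$.

Fix any other family, and let $C$ be its smallest member containing $B(j,2R)$. Then $y(C)\le\Lambda^pY^*(R)$. Since $Y(2R)>0$, the set $C$ is not a singleton. Its children that meet $B(j,2R)$ have diameter at most $\delta R$.

Let $D$ be the child containing $j$, and let $G$ be the union of the children meeting $B(j,(1+\delta)R)$. Then

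$$M\cap B(j,(1-\delta)R)\subseteq M(D,R)\subseteq M(\{j\},R)\subseteq G\subseteq B(j,(1+2\delta)R).$$

Along the tree path from $D$ to $\{j\}$, consecutive states have their prescribed joint law. Summing Lemma 2.3 along this path gives

$$\mathbb E\big(\pi_j^\circ(R)-\pi_D^\circ(R)\big)^+\le(1+\delta)\,y(M(\{j\},R))-y(M(D,R))\le\Delta(R)+\delta Y^*(R).$$

Dividing $\pi_D^\circ(R)$ by $1+\delta$ loses at most $\delta Y^*(R)$ in expectation, by (6). Passing from there to $|S\cap G|$ loses at most $\delta Y^*(R)$, by Lemma 2.6 and the choice of $g$. Finally, $\mathbb E|S\cap G\setminus B(j,R)|\le\Delta(R)$. These losses add up to the stated bound. □

### 2.4 Customer costs

Theorem 2.7 controls a customer's cost as long as its dual multiplier is bounded. For a customer $j$ and a cap $\bar\lambda>0$, define

$$\psi_j(S):=\max_{0\le\lambda\le\bar\lambda}\Big(\lambda-\sum_{i\in S}h_\lambda(d(i,j))\Big),\qquad \Gamma_j(\lambda):=\sum_{i\in M}y_i\,\kappa_\lambda(d(i,j)),$$

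where $h$ and $\kappa$ are formed from $\zeta_j$. Note that $\psi_j$ is nonnegative and nonincreasing in $S$.

**Lemma 2.8.** *There is a constant $c_0=c_0(z,r_1,r_2)$ such that*

$$\mathbb E\,\psi_j(S)\le(1+\delta)\phi_j+c_0\,\delta\,\bar\lambda\,\Gamma_j(\bar\lambda).$$

*Proof.* Write $\kappa:=\kappa_{\bar\lambda}$, $\Gamma:=\Gamma_j(\bar\lambda)$ and $d_i:=d(i,j)$. For $\lambda\le\bar\lambda$,

$$\omega_\lambda(R)\le\Omega(R):=zR^{z-1}\zeta(\kappa(R))=\frac zR\min\{R^z,\bar\lambda\kappa(R)\}.$$

By Lemma 2.2,

$$\psi_j(S)\le(1+\delta)\Phi_j(\pi_j)+\int_0^\infty\big(\pi_j^\circ(R)-|S\cap B(j,R)|\big)^+\,\Omega(R)\,dR .$$

In view of (5) and Theorem 2.7, it remains to bound $\int\Delta\Omega$ and $\int Y^*\Omega$. By (2),

$$\int\Delta\,\Omega=\sum_iy_i\int_{d_i/(1+2\delta)}^{d_i/(1-\delta)}\Omega\ \le\ 4\delta z\bar\lambda\sum_iy_i\,\kappa(d_i/2)\ \le\ 4\delta z\,2^{za}\,\bar\lambda\Gamma .$$

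If $\rho^z\ge\bar\lambda$, then (2) gives $\kappa(R)\le\kappa(\rho)(\rho/R)^{zb}$ for $R\ge\rho$. Hence $\int_\rho^\infty\Omega\le(r_2-1)\bar\lambda\kappa(\rho)$. The range $R^z\le\bar\lambda$ contributes at most $\bar\lambda$, so $\int_\rho^\infty\Omega\le r_2\bar\lambda\kappa(\rho)$ for every $\rho>0$. Consequently, for $T\ge1$,

$$\int Y(TR)\,\Omega(R)\,dR\le r_2\bar\lambda\sum_iy_i\,\kappa(d_i/T)\le r_2T^{za}\,\bar\lambda\Gamma .$$

Finally, $Y^*(R)\le\sum_{s\ge0}2^{-sp}\,Y(2^{s+2}R)$ and $p=za+1$. Thus $\int Y^*\Omega\le2r_2\,4^{za}\,\bar\lambda\Gamma$. □

We now choose the caps and $\delta$. Let $0<\varepsilon\le1/6$ and $K:=1+2/\varepsilon$. Put

$$\lambda_j:=\phi_j/\varepsilon,\qquad \mu_j:=(K/\varepsilon)^{r_2-1}\lambda_j,\qquad \theta_j:=\max\{\lambda\le\mu_j:\Gamma_j(\lambda)\le K\}.$$

These numbers are positive by Lemma 2.2. Give customer $j$ the cap $\bar\lambda_j:=r_23^z\theta_j$. By (2), $\Gamma_j(\bar\lambda_j)\le(r_23^z)^aK$. Also, $\bar\lambda_j/\phi_j$ is bounded in terms of $\varepsilon,z,r_2$. So Lemma 2.8 lets us fix a rational $\delta\le\varepsilon$, depending only on $\varepsilon,z,r_1,r_2$, such that

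$$\mathbb E\,\psi_j(S)\le(1+\varepsilon)\phi_j\quad\text{for all }j. \tag{9}$$

A few extra facilities make the caps harmless.

**Lemma 2.9.** *There is a random nonempty $S^+\supseteq S$ such that $\mathbb P(i\in S^+\setminus S)\le7\varepsilon y_i$ for all $i$, and always $\mathrm{cost}_j(S^+)\le3^z\theta_j$ for all $j$.*

*Proof.* We treat two classes of customers.

*Customers with $\theta_j<\mu_j$.* These have $\Gamma_j(\theta_j)=K$. Form disjoint groups of facilities as follows. While the ungrouped facilities have $y$-mass at least $1/\varepsilon$, take a ball of least radius containing that much ungrouped mass. Make a group from a minimal set of its ungrouped facilities having that much mass. Each group has mass in $[1/\varepsilon,1+1/\varepsilon]$.

Choose one facility from each group with probability proportional to $y$, and let $S_1$ be the chosen set. Then $\mathbb P(i\in S_1)\le\varepsilon y_i$.

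As long as $B(j,R)$ has ungrouped mass at least $1/\varepsilon$, each new group has diameter at most $2R$. Such a group lies in $B(j,3R)$ if it meets $B(j,R)$. Therefore

$$|S_1\cap B(j,3R)|\ge\frac{y(B(j,R))-1/\varepsilon}{1+1/\varepsilon}.$$

Integrating against the probability measure $-d\kappa_{\theta_j}(R)$ gives

$$\sum_{i\in S_1}\kappa_{3^z\theta_j}(d(i,j))\ge\frac{K-1/\varepsilon}{1+1/\varepsilon}=1 .$$

So $S_1$ can supply all of $j$'s demand at a cost per unit of at most $3^z\theta_j$.

*Customers with $\theta_j=\mu_j$.* Let $B_j:=B(j,\mu_j^{1/z})$. Using $\lambda=\lambda_j$ in the definition of $\psi_j$, we get

$$\mathbf 1_{\{S\cap B_j=\emptyset\}}\le\frac{\psi_j(S)}{\lambda_j}+\sum_{i\in S\setminus B_j}\kappa_{\lambda_j}(d(i,j)).$$

Outside $B_j$, (2) gives $\kappa_{\lambda_j}\le(\varepsilon/K)\kappa_{\mu_j}$. Together with (9) and $\Gamma_j(\mu_j)\le K$, this shows $\mathbb P(S\cap B_j=\emptyset)\le3\varepsilon$. It follows that $y(B_j)\ge1/2$.

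Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. In each kept ball that $S$ misses, choose a facility with probability proportional to $y$. Let $S_2$ be the chosen set. Then $\mathbb P(i\in S_2)\le6\varepsilon y_i$. Every $B_j$ meets a kept ball of no larger radius, so $S\cup S_2$ has a facility within distance $3\mu_j^{1/z}$ of $j$.

Take $S^+:=S\cup S_1\cup S_2$. □

The main result follows.

**Theorem 2.10.** *Fix $\varepsilon>0$, $z>0$ and $1<r_1\le r_2$. There are constants $\delta$ and $t$ with the following property. For every metric $d$, with $q_{ij}=d(i,j)^z$, and all cost functions $\zeta_j$ satisfying (1), the system $\mathrm{P}_{\mathrm{Ball}}$ is a $(1+\varepsilon)$-formulation of size $(m+n)^{O(1)}$.*

*Proof.* Lemma 2.1 gives validity and the size. By Lemmata 1.1(b) and 2.9, the dual for $\mathrm{cost}_j(S^+)$ has a maximizer that is at most $\bar\lambda_j$. Hence

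$$\mathrm{cost}_j(S^+)=\psi_j(S^+)\le\psi_j(S).$$

So $\mathbb E\,\mathrm{cost}_j(S^+)\le(1+\varepsilon)\phi_j$ by (9), and $\mathbb P(i\in S^+)\le(1+7\varepsilon)y_i$. These expectations are the coordinates of a point of $\mathcal H$. Run the construction with $\min\{\varepsilon/7,1/6\}$ in place of $\varepsilon$. □

For quadratic costs with $z=1$ and rational distances, the coefficients in (5) are explicit rationals, and $\mathrm{P}_{\mathrm{Ball}}$ can be written down in polynomial time. One linear program then gives a lower bound within a factor $1+\varepsilon$ of the optimum.

## 3 Lower bounds on formulation size

Let $V$ be a set of $v$ vertices. For a graph $E$ on $V$, with parallel edges allowed, let $\mathrm{cut}_E(U)$ be the size of the cut given by $U\subseteq V$, and let $\mathrm{mc}(E)$ be its maximum.

We use the following result of Kothari, Meka and Raghavendra [15, Corollary 1.3]. Suppose that a polytope contains a point for each $U$, and that for each $E$ some linear function takes the value $\mathrm{cut}_E(U)$ at these points. If each such function is at most $\frac32\mathrm{mc}(E)$ on the polytope, then the polytope has $2^{v^{\Omega(1)}}$ facets.

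**Lemma 3.1.** *Let $A,\gamma>0$. Suppose that there are points $p_U\in\mathcal H$ and linear functions $f_E$ with nonnegative coefficients such that*

$$f_E(p_U)=A|E|-\gamma\,\mathrm{cut}_E(U),\qquad \min_{\mathcal H}f_E\ge(A-\gamma/8)|E|-\gamma\,\mathrm{mc}(E).$$

*Then every $(1+\varepsilon)$-formulation with $\varepsilon\le\gamma/(8A)$ has size $2^{v^{\Omega(1)}}$.*

*Proof.* On the formulation, $f_E\ge\min_{\mathcal H}f_E-\varepsilon A|E|$. Hence

$$(A|E|-f_E)/\gamma\le\mathrm{mc}(E)+|E|/4\le\tfrac32\,\mathrm{mc}(E).$$

Lift the points $p_U$, intersect with a box containing the lifts, and append a coordinate equal to 1. The cited result now applies. □

**Theorem 3.2.** *In each of the following cases, there are arbitrarily large instances on which every $(1+\varepsilon)$-formulation has size $2^{(m+n)^{\Omega(1)}}$:*

*(a) metric costs with any fixed $z>0$ and a common $\zeta$ with $\zeta'(0)>0$, for some $\varepsilon=\varepsilon(\zeta,z)>0$;*

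*(b) quadratic costs with arbitrary positive $q_{ij}$, for some absolute constant $\varepsilon>0$;*

*(c) metric quadratic costs with $z=1$, for $\varepsilon=m^{-4}$.*

*Proof.* In (a) and (c), every facility–customer distance is 1 or 3, and all other distances are 2. Any such choice is a metric.

(a) Let $\beta:=\zeta'(0)$. Define $\Theta(0):=3^z\beta$ and

$$\Theta(s):=\min_{0\le x\le1}\big(s\,\zeta(x/s)+3^z\beta(1-x)\big)\quad\text{for }s\ge1 .$$

This sequence is nonnegative and nonincreasing, and $\Theta(1)<\Theta(0)$. Its successive decreases tend to zero, so for some $\ell\ge0$,

$$\gamma:=\tfrac12\big(\Theta(\ell)-2\Theta(\ell+1)+\Theta(\ell+2)\big)>0 .$$

Put $\xi:=\gamma/8$, and choose $\ell'$ with $3^z(\ell'\zeta(1/\ell')-\beta)\le\xi$.

Take a facility for each vertex and a customer for each pair $e\subseteq V$. Add $\ell$ private facilities per customer and $\ell'$ common facilities. Customer $e$ is at distance 1 from its two vertices and its private facilities, and at distance 3 from all other facilities.

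Jensen's inequality and $\zeta(x)\ge\beta x$ give $\mathrm{cost}_e(S)\ge\Theta(\ell+|S\cap e|)$ for every $S$. If $S$ contains all private and common facilities, then $\mathrm{cost}_e(S)\le\Theta(\ell+|S\cap e|)+\xi$, by splitting the distant flow evenly over the common facilities.

Let $c':=(\Theta(\ell)-\Theta(\ell+2))/2\ge0$ and $f_E:=\sum_{e\in E}(\phi_e+c'y(e))$. The quantity $\Theta(\ell+s)+c's$ equals $\Theta(\ell)$ for $s=0,2$, and equals $\Theta(\ell)-\gamma$ for $s=1$. Let $p_U$ open $U$ and all private and common facilities, with $\phi_e:=\Theta(\ell+|U\cap e|)+\xi$. Lemma 3.1 applies with $A=\Theta(\ell)+\xi$, and $m+n=O(v^2)$.

(b) Use the same construction with $\ell=1$ and $\ell'=0$, but give the distant facilities a very large coefficient $q_{ij}$. The two cost bounds then hold with $\Theta(s):=1/s-\xi$, where $\gamma=1/6$ and $\xi=1/48$.

(c) Take facilities $u^+,u^-$ for each $u\in V$. For every pair $e$ of facilities, take a customer at distance 1 from exactly these two. Then $\mathrm{cost}_e=3/s_e$, where $s_e:=y(M)+2y(e)$.

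Put $s_0:=v+2$ and $f_e:=\phi_e+3s_e/s_0^2$. At an integer point with $\phi_e=\mathrm{cost}_e$,

$$f_e=\frac6{s_0}+\varrho(s_e),\qquad\text{where }\ \varrho(s):=\frac{3(s-s_0)^2}{s\,s_0^2}.$$

Let $\gamma:=\varrho(v)+\varrho(v+4)\le24/(vs_0^2)$, and

$$f_E:=\sum_{uu'\in E}\big(f_{\{u^+,u'^+\}}+f_{\{u^-,u'^-\}}\big)+24|E|\sum_{u\in V}f_{\{u^+,u^-\}} .$$

Suppose first that $s_{\{u^+,u^-\}}=s_0$ for all $u$. Summing over $u$ gives $y(M)=v$, so exactly one of $u^+,u^-$ is open for each $u$. These solutions are the points $p_U$. They satisfy $f_E(p_U)=A|E|-\gamma\,\mathrm{cut}_E(U)$ with $A:=\gamma+6(2+24v)/s_0$.

For any other solution and $v\ge4$, the $\varrho$-terms total at least $72|E|/((2v+4)s_0^2)\ge\gamma|E|$, and so $f_E\ge A|E|$. Since $A=O(1)$ and $\gamma$ is of order $m^{-3}$, Lemma 3.1 applies with $\varepsilon=m^{-4}$ for large $m$. □

By part (c), the size in Theorem 2.10 cannot be made polynomial in $1/\varepsilon$ as well.

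**Corollary 3.3.** *Fix $z>0$, and let all customers have the same cost function $\zeta$, normalized as in Section 1. Assume that $\zeta$ is real-analytic on $[0,1]$, or is a finite sum of power terms. Then metric UFL has polynomial-size $(1+\varepsilon)$-formulations for every fixed $\varepsilon>0$ if and only if $\zeta'(0)=0$.*

*Proof.* Necessity is Theorem 3.2(a). If $\zeta'(0)=0$, then the leading term of $\zeta$ at zero has an exponent $r>1$. The elasticity extends continuously to $[0,1]$, with value $r$ at zero. It exceeds 1 at each $x>0$, since otherwise convexity would make $\zeta$ linear on $[0,x]$. By compactness (1) holds, and Theorem 2.10 applies. □

For such functions, $\zeta'(0)=0$ says exactly that hypothesis (10) of [12] holds for all positive cost coefficients.

## 4 UFL with a bound on the number of facilities

Since $\nu_X$ is one of our statistics, a limit of $k$ open facilities is expressed by the single constraint $\tilde{\mathbb P}(\nu_X>k)=0$.

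**Corollary 4.1.** *Under the assumptions of Theorem 2.10, there is a polynomial-size linear relaxation containing all solutions with at most $k$ facilities, with the following property. For each of its points $(y,\phi)$, some convex combination of solutions with at most $(1+\varepsilon)k$ facilities is componentwise at most $(1+\varepsilon)(y,\phi)$.*

*Proof.* Add the constraint above, and round with a smaller parameter $\varepsilon'$. Lemma 2.5 gives $\mathbb E\big||S|-\nu_X\big|\le k/\sqrt g\le\varepsilon'k$. With Lemma 2.9, we get $\mathbb E(|S^+|-k)^+\le8\varepsilon'k$. So $|S^+|\le(1+\varepsilon)k$ with probability at least $1-8\varepsilon'/\varepsilon$.

Conditioning on this event multiplies the expectation of a nonnegative variable by at most $(1-8\varepsilon'/\varepsilon)^{-1}$. Take $\varepsilon'$ small enough. □

We have not proved this with $k$ in place of $(1+\varepsilon)k$. Our results also leave open cost functions with $\zeta'(0)=0$ that violate (1), and the true dependence of the exponent on $\varepsilon$.
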